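# Affine Variational Inequalities Solvable via Homotopy on Smooth Gap Functions: Characterization and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Zhu and Zhang solve non-monotone affine variational inequalities by running proximal gradient on gap functions along a homotopy. They assume that the positive critical values of these functions stay uniformly away from zero. In this paper, we ask which problems satisfy this assumption and how hard they are to solve. We first show that it forces every solution set along the homotopy to be contractible. For almost all data, it holds exactly when every problem on the homotopy has a unique solution, and that solution is then regular. We next prove that solving problems with such a regular path is PromiseUEOPL-complete, already for bimatrix games. Over boxes, hardness persists even if every gap function on the homotopy has exactly one stationary point. Under cryptographic assumptions, these problems therefore have no polynomial-time algorithm, although proximal gradient converges to their solution from every starting point.

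## 1 Introduction

Let $\mathbb X\subset\mathbb R^d$ be a nonempty polytope with Euclidean projection $\Pi$, and let $F(x)=Mx+q$, where $M$ is an arbitrary square matrix. We study the problem

$$\text{(VIP)}\qquad\text{find }x^*\in\mathbb X\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in\mathbb X .$$

For $t\in[0,1]$, put $F_t(x)=tx+(1-t)F(x)$ and $M_t=tI+(1-t)M$. Let $S_t$ be the solution set of (VIP) for $F_t$. For a parameter $\lambda>0$, Fukushima's gap function [11] is

$$g_t(x)=\max_{y\in\mathbb X}\Big[\langle F_t(x),x-y\rangle-\frac1{2\lambda}\|x-y\|^2\Big].$$

It is nonnegative on $\mathbb X$, and its zeros there form $S_t$. Its gradient is Lipschitz and is given by

$$\nabla g_t(x)=F_t(x)-r+\lambda M_t^\top r,\qquad r=\frac{x-y}{\lambda},\qquad y=\Pi(x-\lambda F_t(x)).\tag{1}$$

A point $x\in\mathbb X$ is *stationary* if $0\in\nabla g_t(x)+\mathcal N_{\mathbb X}(x)$. It is *spurious* if, in addition, $g_t(x)>0$. Proximal gradient (PG) can stop at spurious points, and Zhao, Zhu and Zhang [22, Section 4.4] proposed the following scheme to avoid them.

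> **Algorithm 1** (homotopy method of [22]). Fix $\delta\in(0,1)$. Start with $t=1$ and $x=\Pi(0)$, and repeat:
>
> 1. For $i=1,2,\dots$, set $t'=t(1-\delta^i)$ and run PG on $g_{t'}$ from $x$, until a run converges to a zero $x'$ of $g_{t'}$.
> 2. Replace $(t,x)$ by $(t',x')$.

Their global convergence theorem requires neither monotonicity nor a Minty solution. It assumes instead a uniform gap between zero and the other critical values. Since (VIP) includes all bimatrix games, two questions arise. Which problems have such a gap? Does the gap make them tractable?

### 1.1 The uniform gap condition

**Definition 1.** Fix $\lambda>0$.

1. **(Uniform gap (UG))** There is $\sigma>0$ such that $g_t(x)>\sigma$ for every $t\in[0,1]$ and every spurious point $x$ of $g_t$.
2. **(No spurious points (NS))** No $g_t$, $t\in[0,1]$, has a spurious point.

Condition (UG) is the hypothesis of [22, Theorem 4], and (NS) is its most favorable case. The hypothesis cannot be dropped.

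**Example 1.1.** Let $\mathbb X=[1,2]$, $F(x)=\frac12-x$ and $\lambda=1$, so that $S_0=\{2\}$. Since $F_t(1)=(3t-1)/2$, we have $1\in S_t$ for $t\ge1/3$. For $t<1/3$, (1) gives $g_t'(1)=(2t-1)F_t(1)>0$. Thus $x=1$ is always stationary, and Algorithm 1 never leaves it.

**Example 1.2.** The first test game of [22, Section 5.2] has payoff matrices

$$\begin{pmatrix}3&3\\2&5\\0&6\end{pmatrix},\qquad\begin{pmatrix}3&2\\2&6\\3&1\end{pmatrix}.$$

The pair $(e_1,e_1)$ is a strict equilibrium, hence an isolated one. Another equilibrium is $((0,\frac13,\frac23),(\frac13,\frac23))$. Theorem 1 will show that this game therefore violates (UG) for every $\lambda$.

### 1.2 Existing results on continuation and complexity

**Solution paths and their topology.** Robinson [19] characterized the affine variational inequalities that are uniquely solvable for all $q$, and Cao and Ferris [3] gave a pivoting method for them. Tikhonov paths of $P_0$ complementarity problems are studied in [7]. Our contractibility argument follows the continuation principle of Morse–Conley theory [4]. Related obstructions to learning dynamics appear in [20].

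**Hardness with unique solutions.** Fearnley, Gordon, Mehta and Savani [10] introduced PromiseUEOPL and gave a complete problem specified by circuits. They also placed the P-matrix linear complementarity problem in this class. The class contains Sink-of-Verifiable-Line, which has no polynomial-time algorithm if indistinguishability obfuscation and one-way permutations exist [2, 12, 16].

Predicting the endpoint of general equilibrium homotopies is PSPACE-complete [14], and finding a KKT point of a quadratic program is CLS-complete [9]. Neither result imposes uniqueness. The closest result is due to Ghosh, Goldberg and Hollender [13]: bimatrix games with a unique equilibrium are complete for UPPAD, a class containing PromiseUEOPL. Their promise concerns only $S_0$. Our lower bounds hold under the stronger promise that every $S_t$ is a single regular point. On boxes we also exclude all other stationary points of all the $g_t$.

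### 1.3 Main contributions and organization

(i) **Description of the Class.** Condition (UG) makes every $S_t$ contractible (Theorem 1). For almost every $q$, it is independent of $\lambda$ and equivalent to uniqueness along the whole homotopy (Theorem 2).

(ii) **Hardness without Spurious Points.** Affine problems on boxes are PromiseUEOPL-hard even when each $g_t$ has exactly one stationary point (Theorem 4).

(iii) **Exact Complexity.** Problems with a regular path are PromiseUEOPL-complete over general polytopes, over boxes, and for bimatrix games (Theorems 3–5).

Section 2 collects preliminaries. Section 3 describes the class, and Section 4 determines its complexity. Four technical proofs are deferred to the appendices.

## 2 Normal Maps, Regular Paths, and Unique Lines

In computational statements the data are rational, $\mathbb X$ is given by linear inequalities, and "poly" denotes a suitable fixed polynomial in the input length. For a possibly nonsymmetric matrix, $\succeq$ and $\succ$ refer to its quadratic form.

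### 2.1 Normal maps and regular paths

For a nonempty face $E$ of $\mathbb X$, let $\mathcal N_E$ be the normal cone of $\mathbb X$ on the relative interior of $E$. The *cells* $C_E=E+\mathcal N_E$ form a polyhedral subdivision of $\mathbb R^d$ [19]. Their $(d-1)$-dimensional faces are called *walls*. Write $\det_E A$ for the determinant of the compression of $A$ to the subspace parallel to $E$, with value $1$ at a vertex.

The normal map

$$\Phi_t(z)=F_t(\Pi z)+z-\Pi z$$

is affine on $C_E$, with determinant $\det_E M_t$. The map $x\mapsto x-F_t(x)$ is a bijection from $S_t$ onto its zeros. We use the following local form of Robinson's homeomorphism theorem, obtained by applying it to the critical cone [19; 8, Chapter 4].

> **(R)** Each $\bar z$ has a neighborhood, depending only on $\mathbb X$ and $\bar z$, on which $z\mapsto A\Pi z+z-\Pi z$ is injective whenever $\det_EA>0$ for all cells $C_E\ni\bar z$.

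**Definition 2.** A point $z$ is *positive* for $\Phi_t$ if $\det_EM_t>0$ for every cell containing it. A solution $x\in S_t$ is *regular* if $x-F_t(x)$ is positive. The problem has a **regular path (RP)** if all solutions are regular for all $t\in[0,1]$.

Since $\Phi_t-\mathrm{id}$ is bounded, $\Phi_t$ has degree one at every value. By (R), a positive preimage is isolated and has local degree one. Hence

$$\text{if every point of }\Phi_t^{-1}(v)\text{ is positive, then }|\Phi_t^{-1}(v)|=1.\tag{2}$$

In particular, (RP) makes every $S_t$ a singleton.

Solutions and regularity are unchanged by positive scaling of the mapping, and the case $t=1$ is always regular. We may therefore check (RP) on the mappings $F+sI$, where $s=t/(1-t)\ge0$.

**Lemma 2.1.** *Suppose that the data are rational and (RP) holds.*

(i) *There is $\rho=2^{-\mathrm{poly}}$ such that, for all $t$, the conditions $z\in C_E$ and $\|\Phi_t(z)\|\le\rho$ imply $\det_EM_t\ge\rho$. Thus $\Phi_t(z)=v$ is uniquely solvable for $\|v\|\le\rho$.*

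(ii) *For rational $t$, counted as part of the input, there is $\rho_t=2^{-\mathrm{poly}}$ with the following property. Any cell containing a point with $\|\Phi_t(z)\|\le\rho_t$ contains the zero of $\Phi_t$, which is then found by solving a linear system.*

The proof is in Appendix A.

### 2.2 Unique lines

An instance of **Line** consists of an integer $N\ge1$ in binary and a Boolean circuit. The circuit is promised to describe distinct strings $v_0=0^n,v_1,\dots,v_N\in\{0,1\}^n$. Given a string, it reports whether the string is some $v_k$. If so, it returns $k$ and the neighbors of $v_k$ in the sequence. The task is to find $v_N$.

We use two facts from [10, Section 3].

- Line is PromiseUEOPL-complete.
- The problem remains in PromiseUEOPL if $N$ and the predecessors are not supplied, the given starting string is arbitrary, and $k$ is replaced by any strictly increasing integer potential.

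## 3 The Uniform Gap Condition and Its Consequences

### 3.1 Topology of the solution sets

**Theorem 1.** *If (UG) holds for some $\lambda>0$, then every $S_t$ is contractible.*

*Proof.* Let $L_t(a)=\{x\in\mathbb X:g_t(x)\le a\}$.

*Step 1: For $0\le a\le b\le\sigma$, the inclusion $L_t(a)\subset L_t(b)$ is a homotopy equivalence.*

Let $K$ be a Lipschitz constant of $\nabla g_t$, and put $T_\alpha(x)=\Pi(x-\alpha\nabla g_t(x))$. For $0<\alpha\le1/K$,

$$g_t(T_\alpha x)\le g_t(x)-\frac1{2\alpha}\|x-T_\alpha x\|^2 .$$

Suppose first that $a>0$. By (UG), $T_{1/K}$ has no fixed point in the compact set $\{x\in\mathbb X:a\le g_t(x)\le b\}$. It therefore decreases $g_t$ by a uniform amount there, and some iterate $T_{1/K}^m$ maps $L_t(b)$ into $L_t(a)$. The homotopy $\alpha\mapsto T_\alpha^m$ starts at the identity and preserves both sets. Thus $T_{1/K}^m$ is a homotopy inverse of the inclusion.

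For $a=0$, recall that a continuous semialgebraic function on a compact semialgebraic set becomes affine on each simplex of a suitable triangulation [5, Chapter 4]. Consequently $S_t$ is a deformation retract of $L_t(a')$ for small $a'>0$. This completes Step 1.

*Step 2: Contractibility propagates in $t$.*

Suppose that $S_t$ is contractible and $|g_t-g_{t'}|\le\sigma/4$ on $\mathbb X$. Then

$$S_{t'}\subset L_t(\sigma/2)\subset L_{t'}(\sigma).$$

By Step 1, the middle set is contractible and the composite inclusion is a homotopy equivalence. Hence $S_{t'}$ is contractible. Finally, $S_1$ is a point and $g_t(x)$ is uniformly continuous in $(t,x)$. ∎

The proof applies to any continuous family of affine mappings that starts at a strongly monotone one. Changing the homotopy therefore does not remove the following obstruction.

**Corollary 3.1.** *If (VIP) has an isolated solution and at least one other solution, then (UG) fails for every $\lambda$.*

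### 3.2 A characterization for almost all data

**Theorem 2.** (i) *Condition (RP) implies (UG) for every $\lambda>0$.*

(ii) *Fix $\mathbb X$ and $M$. For all $q$ outside a Lebesgue-null set, the following are equivalent:*

- (a) *(UG) holds for some $\lambda>0$;*
- (b) *(UG) holds for every $\lambda>0$;*
- (c) *every $S_t$ is a singleton;*
- (d) *(RP) holds.*

*Proof.* (i) Suppose that $x_k$ is spurious for $g_{t_k}$ and $g_{t_k}(x_k)\to0$. Along a subsequence, $t_k\to t$ and $x_k\to x\in S_t$. Define $y_k,r_k$ by (1). Then $y_k\ne x_k$ and $r_k\to0$. Put

$$n_k=-\nabla g_{t_k}(x_k)\in\mathcal N_{\mathbb X}(x_k),\qquad n_k'=r_k-F_{t_k}(x_k)\in\mathcal N_{\mathbb X}(y_k).$$

Equation (1) becomes

$$M_{t_k}^\top x_k+n_k=M_{t_k}^\top y_k+n_k'.$$

Thus the normal map of $M_{t_k}^\top$ takes the same value at the distinct points $x_k+n_k$ and $y_k+n_k'$. Both points tend to $x-F_t(x)$. For large $k$, we have $\det_EM_{t_k}^\top=\det_EM_{t_k}>0$ on all cells containing this limit. This contradicts (R).

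(ii) The normal map of $F+sI$ is $q-\Xi(s,z)$, where $\Xi(s,z)=-(M+sI)\Pi z-z+\Pi z$. Exclude the following vectors $q$:

1. values $\Xi(s,z)$ with $z$ in a face of a cell, that face having dimension at most $d-2$;
2. values $\Xi(s,z)$ with $z\in C_E$ and $\det_E(M+sI)=0$;
3. values $\Xi(0,z)$ with $z$ in a wall;
4. critical values of $\Xi$ on $(0,\infty)\times\operatorname{relint}W$, for a wall $W$.

Each $\det_E(M+sI)$ is a monic polynomial in $s$, so the first three sets have dimension below $d$. The fourth is null by Sard's theorem.

For the remaining $q$, exclusion 2 shows that each cell contains at most one zero. Thus $S_t$ is finite, and Theorem 1 gives (a)⇒(c). Part (i) gives (d)⇒(b)⇒(a).

It remains to prove (c)⇒(d). Let the unique zero at $s_0$ lie in $C_E$. Then $\det_E(M+s_0I)\ne0$. If the zero is interior to the cell, this determinant is positive because the degree is one.

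Otherwise $s_0>0$ and the zero is in the relative interior of a wall. The affine piece on $C_E$, extended to $\mathbb R^d$, has a smooth curve of zeros $z_E(s)$ near $s_0$. This curve crosses the wall transversally, since otherwise $(1,z_E'(s_0))$ would be a kernel vector forbidden by exclusion 4. On one side of $s_0$, the curve therefore lies in the interior of $C_E$, where the determinant is positive. By continuity it is positive at $s_0$ as well. ∎

## 4 The Complexity of Problems with a Regular Path

We begin with the upper bound, whose proof is in Appendix B.

**Theorem 3.** *Solving (VIP) exactly under the promise (RP) is in PromiseUEOPL.*

The lower bound has two ingredients. Subsection 4.1 encodes a line in a smooth vector field whose squared norm has no spurious critical point. Subsection 4.2 converts this field into an affine problem with the same property along the entire homotopy.

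### 4.1 Smooth vector fields and piecewise linear circuits

A *smooth circuit* on a box is a straight-line program using rational affine operations and $\varrho(a)=(a_+)^2$. Its description includes, in binary, a bound on all intermediate values over the box. The Jacobian of the computed map and the Lipschitz constant of that Jacobian are then bounded by $2^{\mathrm{poly}}$.

**Proposition 1.** *From a Line instance one can construct, in polynomial time, a box $U\subset\mathbb R^{2n+1}$ centered at zero, a smooth circuit $R:U\times[-1,1]\to\mathbb R^{2n+1}$, and a number $L\ge4$. With $J=\nabla_uR$, they satisfy the following at every $(u,c)$.*

(i) *$\|R\|\le3$, and $u-\alpha R\in U$ for $0\le\alpha\le1/3$.*

(ii) *If $\langle R,JR\rangle<1/L$, then $J\succeq I/L$. If in addition $c=1$, then $v_N$ is obtained from $u$ by rounding.*

(iii) *$J(u,0)\succeq0$.*

A *ReLU circuit* has gates $p_j=(\ell_j)_+$, where $\ell_j$ is affine in the inputs and in $p_1,\dots,p_{j-1}$. Its output $o$ is affine in the inputs and $p$. A *$\delta$-run* at a given input is a pair $(p,\theta)$ such that

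$$|p_j-(\ell_j)_+|\le\delta,\qquad\theta_j\in[0,1],\qquad\theta_j\ge1-\delta\ \text{ if }\ell_j>\delta,\qquad\theta_j=0\ \text{ if }\ell_j<-\delta.$$

Here $\ell_j$ and $o$ are evaluated at the given $p$. The *value* of the run is $o$. Its *Jacobian* is computed by the chain rule, using $\theta_j$ as the slope of gate $j$.

**Lemma 4.1.** *Given a smooth circuit $R$ and a rational $\varepsilon>0$, one can construct in polynomial time a ReLU circuit and $\delta\in(0,1)$ such that every $\delta$-run has value within $\varepsilon$ of $R$ and Jacobian within $\varepsilon$ of $\nabla R$.*

The proofs are in Appendices C and D. Lemma 4.1 uses Yarotsky's squaring circuit [21], whose derivative was studied in [15]. We need the estimate for arbitrary slopes near the kinks.

### 4.2 Hard problems without spurious points

The idea that small gate errors at a stationary point carry out backpropagation is from [9], where it is used for quadratic programs. Here the residual $r$ in (1) plays the role of these errors.

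**Theorem 4.** *Given a Line instance and a rational $\bar\lambda>0$, one can construct in polynomial time an affine (VIP) on a box centered at zero such that:*

(i) *(RP) holds, and (NS) holds for every $\lambda\in(0,\bar\lambda]$;*

(ii) *$v_N$ can be read from the solution in polynomial time.*

*In particular, each $g_t$ has exactly one stationary point.*

*Proof.* Take $R$ from Proposition 1. Enlarge $L$ so that it bounds $\|u\|$, $\|\nabla R\|$ and the Lipschitz constant of $\nabla R$. Set

$$\eta=\frac1{32L^3},\qquad\varepsilon=\frac{\eta^2}{4L^2},$$

and apply Lemma 4.1.

The coordinates of the problem are a *clock* $w\in[-\Lambda,\Lambda]$, a *state* $u\in U$, and shifted gate values $p_j-Y_j\in[-Y_j,Y_j]$. The circuit receives the input $(u,c)$ with $c=w/\Lambda$. Choose successively $Y_j\ge1+\max|\ell_j|$, the maximum being over the ranges of the earlier variables. These numbers can be taken to be $2^{\mathrm{poly}}$. Define

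$$F_w=\varepsilon\kappa(w-\Lambda),\qquad F_u=\kappa\,o(u,c,p),\qquad F_j=p_j-\ell_j(u,c,p).$$

Below, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ that are independent of $\Lambda\ge1$, $\kappa\le1$, $t$ and $\lambda\le\bar\lambda$. We take $\Lambda$ and $1/\kappa$ sufficiently large, of size $2^{\mathrm{poly}}$. Fix $t$, put $\tau=1-t$, and let $x$ be stationary for $g_t$.

*Step 1: Sign conditions.*

Let $y,r$ be as in (1), and put $e=F_t(x)-r$. Since $-e\in\mathcal N_{\mathbb X}(y)$ and $\mathbb X$ is a box, we have $e_ir_i\ge0$ and $|r_i|\le|F_{t,i}(x)|$. Stationarity gives $r_i\,\partial_ig_t(x)\le0$. Hence

$$r_i(M_t^\top r)_i\le0,\qquad\text{and}\qquad|e_i|\le\lambda|(M_t^\top r)_i|\ \text{ if }r_i\ne0.\tag{3}$$

If $x_i$ and $y_i$ are both interior to their interval, then $e_i=0=(M_t^\top r)_i$.

*Step 2: Large $t$.*

Give weight one to the clock and state coordinates. Give gate $j$ a weight exceeding the weighted sum of the absolute coefficients of $\ell_j$. Let $\Gamma=O(1)$ exceed the corresponding sums for all components of $o$.

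If $t\ge\Gamma\kappa$, scaling the columns by these weights makes $M_t$ strictly diagonally dominant with positive diagonal. All its principal minors are then positive, so all solutions are regular. A matrix with positive principal minors reverses the sign of no nonzero vector [6, Section 3.3]. Applied to $M_t^\top$, this and (3) give $r=0$.

From now on $t<\Gamma\kappa$. In particular, $t=O(\kappa)$ and $r_u=O(\kappa)$.

*Step 3: The gates form a $\delta$-run.*

We have $F_{t,j}=p_j-\tau\ell_j-tY_j$ and $(M_t^\top r)_j=r_j-\tau\pi_j$, where

$$\pi_j=\sum_{k>j}\frac{\partial\ell_k}{\partial p_j}r_k-\kappa\Big\langle\frac{\partial o}{\partial p_j},r_u\Big\rangle .$$

By (3), $r_j=\theta_j\pi_j$ for some $\theta_j\in[0,\tau]$. Backward induction gives $r_j,\pi_j=O(\kappa^2)$.

If $r_j=0$, then $p_j=(\tau\ell_j+tY_j)_+$. If $r_j\ne0$, then (3) gives $F_{t,j}=O(\kappa^2)$, so $0\le p_j=\ell_j+O(\kappa)$. In both cases $p_j=(\ell_j)_++O(\kappa)$.

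If $\ell_j<-\delta$, only the first case is possible, and we take $\theta_j=0$. If $\ell_j>\delta$, both $p_j$ and $p_j-\lambda r_j$ are interior to $[0,2Y_j]$. Step 1 then gives $r_j=\tau\pi_j$, and we take $\theta_j=\tau$. Thus $(p,\theta)$ is a $\delta$-run.

Let $(\tilde J,\tilde J_c)$ be its Jacobian in $(u,c)$. The equations $r_j=\theta_j\pi_j$ are the backward chain rule for $-\kappa\langle o,r_u\rangle$. Therefore

$$(M_t^\top r)_u=A^\top r_u,\qquad(M_t^\top r)_w=ar_w+\frac{\tau\kappa}{\Lambda}\langle\tilde J_c,r_u\rangle,\tag{4}$$

where $A=tI+\tau\kappa\tilde J$ and $a=t+\tau\varepsilon\kappa\ge\varepsilon\kappa$.

*Step 4: The clock is accurate.*

Write $F_{t,w}=a\Lambda(c-c_t)$, where $c_t=\tau\varepsilon\kappa/a\in[0,1]$. Since $\lambda a\le1$, the point $w-\lambda F_{t,w}$ is feasible, and so $r_w=F_{t,w}$. By (3) and (4), $a|r_w|=O(\kappa^2/\Lambda)$. Hence $|c-c_t|=O(\Lambda^{-2})\le\varepsilon$.

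*Step 5: $A\succ0$, and $x$ is a solution.*

Summing (3) over the state coordinates gives

$$\langle r_u,Ar_u\rangle\le0.\tag{5}$$

*Case 1: $t\ge\eta\kappa$.* Step 4 gives $|c|\le2\varepsilon/\eta$. By Proposition 1(iii),

$$\tilde J\succeq-(2L\varepsilon/\eta+\varepsilon)I\succ-\eta I .$$

Thus $A\succ0$.

*Case 2: $t<\eta\kappa$.* Here $\|F_{t,u}/\kappa-R\|\le\eta L+\varepsilon+3\eta\le2\eta L$. Since $\lambda\kappa\le1/3$, we have $u-\lambda\kappa R\in U$. Nonexpansiveness of the projection then gives $\|r_u/\kappa-R\|\le2\eta L$. By (5),

$$0\ge\kappa^{-2}\langle r_u,\tilde Jr_u\rangle\ge\langle R,JR\rangle-14\eta L^2-16\varepsilon .$$

Consequently $\langle R,JR\rangle<1/L$. Proposition 1(ii) gives $\tilde J\succ0$, and again $A\succ0$.

In either case (5) forces $r_u=0$. Backward induction gives $r_j=0$ for all gates, and (3)–(4) give $r_w=0$. This proves (NS).

*Step 6: Regularity and decoding.*

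Let $x$ be a solution, and let $C_E$ contain $x-F_t(x)$. Let $\mathcal I$ be the set of free coordinates of $E$. It contains every coordinate in which $x$ is interior, and $F_{t,i}(x)=0$ for $i\in\mathcal I$. Thus it contains the gates with $\ell_j>\delta$ and none with $\ell_j<-\delta$.

Setting $\theta_j=\tau$ for $j\in\mathcal I$, and $\theta_j=0$ otherwise, therefore gives a $\delta$-run. Since $r=0$, Steps 4 and 5 apply to this run and give $A\succ0$.

In the principal submatrix $(M_t)_{\mathcal I\mathcal I}$, the clock row, if present, has only the diagonal entry $a>0$. After removing it, the Schur complement of the unit triangular gate block is a principal submatrix of $A$. Hence $\det_EM_t>0$, which proves (RP).

At $t=0$ the solution has $c=1$, and Case 2 gives $\langle R,JR\rangle<1/L$. Proposition 1(ii) recovers $v_N$. ∎

### 4.3 Bimatrix games

The game with payoff matrices $(B_1,B_2)$ is the problem (VIP) on a product of two simplices, with $F(x,w)=(-B_1w,-B_2^\top x)$. We use the standard splitting of each box coordinate into two strategies, followed by an imitation game [18]. Both constructions must be shown to preserve the entire path.

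**Theorem 5.** *Computing the Nash equilibrium of a bimatrix game that satisfies (RP) is PromiseUEOPL-complete.*

*Proof.* Membership is Theorem 3. For hardness, take an instance from Theorem 4 on $\prod_i[-b_i,b_i]$. Scale $x$ and $q$ by a common factor so that $\sum_ib_i=1/2$. In this proof, $O(\cdot)$ hides factors $2^{\mathrm{poly}}$ independent of a small parameter $\epsilon=2^{-\mathrm{poly}}$.

*Step 1: From the box to a simplex.*

The similarity $(m,x)\mapsto(m+x,m-x)$ identifies $\{\sum_im_i=\frac12,\ |x_i|\le m_i\}$ with the standard simplex. On this set define

$$G(m,x)=(m-b,\ \epsilon F(x)).$$

For $s\ge\epsilon(\|M\|+1)$, the mapping $G+sI$ is strongly monotone, so its solution is regular. Otherwise write $s=\epsilon s'$, and let $(m,x)$ be a solution.

Put $x_i'=x_ib_i/m_i$, with $x_i'=0$ if $m_i=0$. Then $\|x'-x\|\le\|m-b\|$. Testing the variational inequality at $(b,x')$ gives $\|m-b\|=O(\epsilon)$. In particular, $m>0$.

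Consider a face of the simplex whose cell contains the corresponding zero of the normal map. It is defined by equations $x_i=\pm m_i$ for $i\notin\mathcal I$. The face $E$ of the box with the same signs contains $x'$, and $-(F(x)+s'x)\in\mathcal N_E$. Hence

$$z'=x'-\frac{F(x)+s'x}{1+s'}\in C_E,\qquad\Phi_{s'/(1+s')}(z')=O(\epsilon).$$

Lemma 2.1(i) gives $\det(M+s'I)_{\mathcal I\mathcal I}\ge\rho$.

Parametrize the simplex face by $(m,x_{\mathcal I})$. The bilinear form of $\nabla G+sI$ on this face has matrix

$$\begin{pmatrix}I+O(\epsilon)&O(\epsilon)\\O(\epsilon)&\epsilon(M+s'I)_{\mathcal I\mathcal I}\end{pmatrix}.$$

Its determinant is $\epsilon^{|\mathcal I|}\big(\det(M+s'I)_{\mathcal I\mathcal I}+O(\epsilon)\big)>0$. Thus $G$ satisfies (RP). At $s=0$, Lemma 2.1(ii) recovers the solution of the box problem from $z'$.

*Step 2: Strict complementarity.*

Add $(\epsilon_1,\epsilon_1^2,\dots,\epsilon_1^{2d})$ to $G$. For sufficiently small $\epsilon_1=2^{-\mathrm{poly}}$, the negative of this vector avoids the images of all walls under the normal map of $G$. Indeed, these images lie in rational hyperplanes of polynomial encoding length.

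The new zero at $s=0$ is therefore interior to a cell. By Lemma 2.1, (RP) persists and the old solution can be recovered. Absorb constants using $\mathbf 1^\top x=1$, and rescale. We obtain a mapping $x\mapsto Ax$ on the simplex with $\|A\|<1$.

*Step 3: From the simplex to a game.*

Take the payoffs $(I,-A^\top)$, whose mapping is $(x,w)\mapsto(-w,Ax)$. Adding $sI$ makes it strongly monotone for $s\ge1$.

For $0<s<1$, a solution satisfies

$$w=(-Ax/s-\alpha\mathbf 1)_+,\qquad x=(w/s-\alpha'\mathbf 1)_+$$

for scalars $\alpha,\alpha'$. Since $\mathbf 1^\top w/s>1$, we have $\alpha'>0$. It follows that

$$x=\big(-Ax/s^2-(\alpha/s+\alpha')\mathbf 1\big)_+ ,$$

so $x$ solves the simplex problem for $A+s^2I$.

A cell of the game at this solution is specified by index sets $\mathcal I,\mathcal I'$ with

$$\operatorname{supp}x\subset\mathcal I\subset\{i:w_i/s\ge\alpha'\}\subset\operatorname{supp}w\subset\mathcal I'.$$

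The face $E$ indexed by $\mathcal I$ thus also specifies a cell at the solution for $A+s^2I$. Since $\mathcal I\subset\mathcal I'$, a Schur complement shows that the determinant for the game is

$$s^{|\mathcal I'|-|\mathcal I|}\,{\det}_E(A+s^2I)>0 .$$

For $s=0$, an equilibrium satisfies

$$\operatorname{supp}x\subset\arg\max_iw_i\subset\operatorname{supp}w\subset\arg\min_i(Ax)_i .$$

So $x$ solves the simplex problem, and Step 2 makes all four sets equal. Only one cell contains the zero, and its determinant is $\det_EA>0$. The game therefore satisfies (RP), and its equilibrium yields $v_N$. ∎

**Corollary 4.1.** *Fix a rational $\lambda>0$. Unless every problem in PromiseUEOPL is solvable in polynomial time, no polynomial-time algorithm solves all bimatrix games satisfying (UG), or all affine box problems satisfying (NS).*

**Remark.** On the instances of Theorem 4, PG with a sufficiently small step converges to the solution from every starting point, and Algorithm 1 never rejects a trial value. The results concern exact solutions and binary-encoded data. We do not claim (NS) for the games of Theorem 5, or membership in PromiseUEOPL for the exceptional problems that satisfy (UG) but not (RP).

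## Appendix A. Proof of Lemma 2.1

For a face $E$, let $d_E(t)=\min_{z\in C_E}\|\Phi_t(z)\|_\infty$. This function is continuous because $\mathbb X$ is bounded. Writing $z=x+n$ with $x\in E$ and $n\in\mathcal N_E$ shows that it is the value of a linear program of polynomial size, with coefficients affine in $t$.

(i) By (RP), the continuous function $m_E(t)=\max\{d_E(t),\det_EM_t\}$ is positive on $[0,1]$. By Cramer's rule, at each $t$ it equals one of finitely many rational functions of polynomial degree and coefficient length.

Its minimum is therefore attained at an endpoint, a pole of one of these functions, a crossing of two distinct ones, or a critical point of a nonconstant one. Each such point is algebraic, of polynomial degree and logarithmic height. The same holds for the value of $m_E$ there. Standard root bounds [1] give $\min m_E\ge2^{-\mathrm{poly}}$, uniformly in $E$. Take $\rho$ strictly below this bound and apply (2).

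(ii) For rational $t$, the value $d_E(t)$ is rational of polynomial length. If it is sufficiently small, it is zero. The cell then contains the zero of $\Phi_t$, and its affine piece is nonsingular by (RP). ∎

## Appendix B. Proof of Theorem 3

We join consecutive values of $t$ by pivoting, in the manner of [3]. We use two standard facts. Projection onto $\mathbb X$ takes polynomial time [17]. Also, $(\epsilon,\dots,\epsilon^d)$ avoids every rational hyperplane of a given polynomial encoding length when $\epsilon=2^{-\mathrm{poly}}$ is small enough.

Choose $K=2^{\mathrm{poly}}$ and $t_k=1-k/K$ so that $\|\Phi_{t_{k+1}}-\Phi_{t_k}\|\le\rho/2$ everywhere. Let $z_k$ be the zero of $\Phi_{t_k}$. It is rational of polynomial length and can be verified in polynomial time. Moreover $z_0=0$.

*One stage.* Given $k<K$ and $z_k$, put $\Phi=\Phi_{t_{k+1}}$. By the avoidance fact, we can deterministically compute a point $z'$ near $z_k$ that is interior to a cell and satisfies $\|\Phi(z')\|\le\rho$. Put $a=\Phi(z')$. In the same way, compute $v$ with $\|v\|\le\min\{\rho,\rho_{t_{k+1}}\}$ that avoids:

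- the affine hull of $\Phi(W)$, for every wall $W$;
- the affine hull of $\{a\}\cup\Phi(G)$, for every face $G$ of a cell with $\dim G\le d-2$.

By Lemma 2.1(i) and properness of $\Phi$, the path

$$\zeta(\theta)=\Phi^{-1}\big((1-\theta)a+\theta v\big),\qquad0\le\theta\le1,$$

is well defined and continuous. By the choice of $v$, it meets each wall at most once and meets no face of smaller dimension.

The sets $\Theta_E=\{\theta:\zeta(\theta)\in C_E\}$ are intervals computable by linear programming. Those of positive length cover $[0,1]$ and have disjoint interiors. The first belongs to the cell of $z'$.

If $\max\Theta_E<1$, the path leaves $C_E$ transversally through the relative interior of a wall. Extend its linear piece by a sufficiently small $2^{-\mathrm{poly}}$. The resulting point is interior to the next cell, and its projection identifies that cell. If $\max\Theta_E=1$, Lemma 2.1(ii) gives $z_{k+1}$, and the next stage can be computed.

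*The line.* The valid strings are the triples $(k,z_k,E)$ for which $\Theta_E$ has positive length. We write rationals in lowest terms and identify each face by all its tight constraints, so encodings are unique. Validity and successors are computable in polynomial time. Since $z_k$ is unique, the valid strings form a single sequence.

For a sufficiently large polynomial $P$, the potential $k2^{P+1}+\lfloor2^P\min\Theta_E\rfloor$ increases strictly along this sequence. The last string yields $z_K$, and $\Pi z_K$ solves (VIP). Subsection 2.2 now gives the result. ∎

## Appendix C. Proof of Proposition 1

Embedding a line as a valley of an objective function goes back, in this setting, to Hubáček and Yogev [16]. We need a whole family of smooth valleys, each with exactly one critical point.

Put $\beta(s)=(1-s)_+^4$ and $h(s)=\beta(\beta(s))$. The function $h$ is nondecreasing, equals $0$ for $s\le0$, and equals $1$ for $s\ge1$. Smooth circuits compute products, because $a^2=\varrho(a)+\varrho(-a)$. They therefore also compute $\beta$, $h$ and their first derivatives.

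*Step 1: A curve that can be recognized locally.*

Let $v_{-1}=v_0$. For $0\le k\le N$, put $P_k=5(v_k,v_{k-1})$ if $k$ is even, and $P_k=5(v_{k-1},v_k)$ if $k$ is odd. Set $P_{N+1}=P_N$, and define

$$\gamma(s)=\sum_{k=0}^{N-1}h(s-2k-1)(P_{k+1}-P_k),\qquad B(x,s)=\beta(\|x-\gamma(s)\|^2).$$

Then $\gamma(s)\in[0,5]^{2n}$. Also $\gamma(s)=0$ for $s\le1$, and $\gamma(s)=P_N$ for $s\ge2N$.

We claim that $B$ and its first derivatives have smooth circuits of polynomial size on boxes of radius $2^{\mathrm{poly}}$. Let $\chi_k(s)=h(s-2k)-h(s-2k-2)$, with the first term replaced by $1$ for $k=0$ and the second by $0$ for $k=N$. These functions sum to one. Wherever $\chi_k\ne0$, the curve equals

$$\gamma_k(s)=P_k+h(s-2k-1)(P_{k+1}-P_k).$$

Hence

$$B(x,s)=\sum_{k=0}^N\chi_k(s)\,\beta(\|x-\gamma_k(s)\|^2).\tag{6}$$

For even $k$, the first half of $\gamma_k$ is constantly $5v_k$. The $k$th term thus vanishes unless the first half of $x$ is within distance one of $5v_k$.

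To compute the sum of the even terms, feed $(h(x_i-2))_{i\le n}$ to the Line circuit. Implement AND by multiplication and NOT by $a\mapsto1-a$, so that all wires stay in $[0,1]$. Compute the term of (6) specified by the output. Multiply it by the bit indicating a valid string of even index, and by the mask

$$\prod_{i\le n}\big(1-h(x_i-1)+h(x_i-3)\big).$$

Whenever the mask is nonzero, the inputs are Boolean. Whenever an even term of (6) is nonzero, the mask is one and the inputs are its string $v_k$. So the result is exactly the even part of (6). The odd part is obtained from the second half of $x$. Differentiating gate by gate proves the claim.

*Step 2: A family of functions.*

Write $u=(x,y)\in U=[-7,7]^{2n}\times[-Y,Y]$ and $b=2Nc^2$. Define

$$f(u)=y^2+W(x,by),\qquad W(x,s)=\beta(s)\|x\|^2-2sB(x,s).$$

Both $f$ and $\nabla_uf$ have smooth circuits in $(u,c)$.

If $|x_i|\ge6$, then $\partial_{x_i}f=2\beta(by)x_i$. For $s\le0$ we have $\partial_sW\le0$. For $s\ge0$ we have $|\partial_sW|\le\mathrm{const}\cdot nN$, since $\gamma$ is constant beyond $2N$. Take $Y$ to be a sufficiently large multiple of $nN^2$. Then

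$$u_i\,\partial_if(u)\ge0\quad\text{whenever }u_i\text{ is within distance one of an end of its interval.}\tag{7}$$

*Step 3: Small gradients occur only near $u^*=(\gamma(b^2),b)$.*

Set $\xi=x-\gamma(by)$. Since $\gamma(s)=0$ wherever $\beta(s)\ne0$, the function $f$ becomes

$$G(\xi,y)=y^2+\beta(by)\|\xi\|^2-2by\,\beta(\|\xi\|^2).$$

The change of variables and its inverse have derivatives bounded by $2^{\mathrm{poly}}$. With $a_1=(1-by)_+$ and $a_2=(1-\|\xi\|^2)_+$,

$$G_\xi=2(a_1^4+8by\,a_2^3)\,\xi,\qquad G_y=2y-4ba_1^3\|\xi\|^2-2ba_2^4 .$$

Suppose that $e=\|\nabla G\|$ is below a sufficiently small $2^{-\mathrm{poly}}$. Since $G_y\le2y$, we have $by\ge-Ne\ge-1/16$.

We cannot have both $by>1/2$ and $\|\xi\|^2>1/2$. In that case the formula for $G_\xi$ would give $a_1^4,a_2^3\le e$. Since $\|\xi\|^2\le288n$, it would follow that

$$G_y\ge\frac1{2N}-8Ne^{3/4}\|\xi\|^2-4Ne>e .$$

In every remaining case, $a_1^4+8by\,a_2^3\ge1/16$. Thus $\|\xi\|\le8e$, and the formula for $G_y$ gives $|y-b|\le\mathrm{const}\cdot Ne$. Hence $\|u-u^*\|\le2^{\mathrm{poly}}e$.

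At $(\xi,y)=(0,b)$, the gradient of $G$ vanishes and its Hessian is

$$\operatorname{diag}\big(2(\beta(b^2)+8b^2)I,\ 2\big)\succeq I/8 .$$

Therefore $\nabla^2f(u^*)\succeq2^{-\mathrm{poly}}I$. The Hessian of $f$ is $2^{\mathrm{poly}}$-Lipschitz, because $\nabla f$ has a smooth circuit.

Now replace $f$ by $2+f/D$, where $D=2^{\mathrm{poly}}$ is so large that $1\le f\le3$, $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ throughout. The preceding estimates give $\mu=2^{-\mathrm{poly}}$, independent of $c$, such that

$$\|\nabla f(u)\|\le\mu\quad\Longrightarrow\quad\nabla^2f(u)\succeq\mu I\ \text{ and }\ \|u-u^*\|\le1.\tag{8}$$

*Step 4: Normalizing the gradient.*

The function $\|\nabla f\|^2$ can still have spurious critical points. To remove them, let $Q$ be the $m$th iterate of $v\mapsto v(3-\|v\|^2)/2$ on the unit ball. Then $Q(v)=\nu(\|v\|)v/\|v\|$, where $\nu$ is increasing and concave on $[0,1]$, and $r\le\nu(r)\le1$.

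One iteration multiplies $r$ by at least $11/8$ if $r\le1/2$. It multiplies $1-r$ by at most $5/8$ if $r\ge1/2$. By concavity, some $m=O(\log(1/\mu))$ gives

$$\nu'(\mu)\le\frac{2(1-\nu(\mu/2))}{\mu}\le\frac{\mu^2}6 .$$

Define $R=f\,Q(\nabla f)$. This is a positive multiple of $\nabla f$ with norm at most three, so (7) proves (i).

With $v=\nabla f$, $r=\|v\|$ and $H=\nabla^2f$, we have

$$J=Q(v)v^\top+f\,Q'(v)H.\tag{9}$$

The matrices $Q(v)v^\top$ and $Q'(v)$ are symmetric positive semidefinite. At $c=0$ we have $H=(2/D)I$, which proves (iii).

For $r>0$, equation (9) gives

$$\langle R,JR\rangle=f^2\nu(r)^2\Big(r\nu(r)+f\nu'(r)\frac{\langle v,Hv\rangle}{r^2}\Big)\ge\frac{r^4}2 .$$

Indeed, the second term in the parentheses is nonnegative for $r\le\mu$, by (8). For $r>\mu$ its absolute value is at most $\mu^2/2$.

Thus $\langle R,JR\rangle<1/L$ forces $r<(2/L)^{1/4}$. Also $Q'(0)=(3/2)^mI$, and $Q'$ is $2^{\mathrm{poly}}$-Lipschitz. For sufficiently large $L=2^{\mathrm{poly}}$, (8) and (9) then give $J\succeq(\mu/2)I\succeq I/L$.

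Finally, at $c=1$ we have $\gamma(b^2)=P_N$. By (8), $x$ is within distance one of $P_N$, and rounding recovers $v_N$. This proves (ii). ∎

## Appendix D. Proof of Lemma 4.1

We first approximate $\varrho(a)$ for $|a|\le1$. In this part, the constants in $O(\cdot)$ are absolute. Let

$$T(a)=2a-4(a-\tfrac12)_+,\qquad\varphi(a)=a-a^2 .$$

For every real $a$, we have $4\varphi(a)=T(a)+\varphi(T(a))$. Consider the ReLU circuit with $a_0=a_+$, $a_k=T(a_{k-1})$, and output $a_0-\sum_{k=1}^m4^{-k}a_k$.

Take any $\delta$-run with $\delta\le4^{-m}$. Then $a_k=T(a_{k-1})+O(\delta)$, and $a_k$ is within $O(2^k\delta)$ of $[0,1]$. Iterating the identity for $\varphi$ shows that the output is $\varrho(a)+O(4^{-m})$.

The slope assigned to the $k$th application of $T$ is $s_k=2-4\theta_k\in[-2,2]$. It equals $2\operatorname{sign}(1-2a_{k-1})+O(\delta)$ unless $|a_{k-1}-\frac12|\le\delta$. Moreover, $1+\varphi'(a_k)=2|1-2a_{k-1}|+O(\delta)$, which is $O(\delta)$ in that exceptional case. So in all cases

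$$\varphi'(a_{k-1})=\frac{s_k}4\big(1+\varphi'(a_k)\big)+O(\delta).$$

Iterating gives $\varphi'(a_0)=\sum_{k=1}^m4^{-k}s_1\cdots s_k+O(2^{-m})$. The derivative of the run is therefore

$$\theta_0\big(2a_0+O(2^{-m})\big)=\varrho'(a)+O(2^{-m}).$$

For a general smooth circuit, choose $D=2^{\mathrm{poly}}$ so that all intermediate values have absolute value at most $D/2$. Write each gate as $D^2\varrho(a/D)$, and substitute the circuit above. By induction over the gates, the errors in values and derivatives grow by a factor of at most $2^{\mathrm{poly}}$ per gate. This factor is independent of $m$, provided that the value errors remain below $D/2$.

The total error is thus at most $2^{\mathrm{poly}-m}$. A polynomially large $m$ meets both this proviso and the tolerance $\varepsilon$. ∎
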